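# An Exact Sparsity Threshold for Honest Inference under Correlated Pleiotropy in Summary-Data Mendelian Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-significant Egger intercept is often taken as support for the inverse-variance weighted (IVW) estimator. We ask what any analysis of the summary data can guarantee when the number of heritable confounders is unknown. In our model, $p$ variants are independent and identically distributed and have normal sampling errors. Their effects are sums of independent light-tailed components, each either compound Poisson or nonzero with probability at most $\pi$. The expected number of nonzero contributions is bounded, and a fixed share of the exposure's heritability is unconfounded. A confidence set must be valid for any number of confounders and should be small when there are at most $K$.

The answer changes at $\pi_K$, the first positive zero of the $(2K+4)$th Bernoulli cumulant: $\pi_0\approx21.13\%$, $\pi_1\approx4.13\%$, $\pi_2\approx0.907\%$. Let $\kappa\le1$ be the instrument strength. If $\pi<\pi_K$ and $p\kappa^{2K+4}\ge1$, the optimal Lebesgue measure has order $(p\kappa^{2K+4})^{-1/(4K+4)}$, and it is attained without knowing $K$. If $\pi>\pi_K$ and $\kappa$ decays polynomially, the optimal measure does not tend to zero, provided the bounds defining the model are large enough. At fixed strength and with separated confounders, the same threshold decides whether the rate $p^{-1/4}$ is attainable. The proof rests on a sharp inequality for the even cumulants of sparse random variables. For $\pi<\pi_0$ we also obtain a closed-form, rate-optimal test for correlated pleiotropy that allows sample overlap, and an explicit bound on the IVW bias.

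## 1 Introduction

Mendelian randomization (MR) estimates the causal effect of an exposure on an outcome by treating single nucleotide polymorphisms (SNPs) as instrumental variables. Its summary-data form needs only the association estimates from two genome-wide association studies (GWASs). The standard estimator is the inverse-variance weighted (IVW) estimator (Burgess et al., 2013), whose weak instrument and winner's curse biases can now be removed (Ye et al., 2021; Ma et al., 2023). The remaining obstacle is horizontal pleiotropy, which takes three forms:

1. Balanced pleiotropy: direct effects on the outcome have mean zero and are unrelated to instrument strength.
2. Directional pleiotropy: direct effects have a nonzero mean.
3. Correlated pleiotropy: SNPs act on confounders, so that the InSIDE (Instrument Strength Independent of Direct Effect) assumption fails.

The Egger intercept (EI) test (Bowden et al., 2015) is the usual check for the last two forms. Ma et al. (2026) corrected its type I error and proposed their modified EI (MEI) test as a way to decide whether IVW-based methods are suitable. They noted that the signals of directional and correlated pleiotropy can cancel, and that sample overlap is not covered. Their proposal raises a more basic question. If a diagnostic finds nothing, how large can the bias still be? If it finds confounding, how precisely can the causal effect still be located? The number of heritable confounders is never known, so a useful guarantee must hold for any number.

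Several lines of work bear on this question. Hartwig et al. (2026) proposed heteroscedasticity tests as a partial assessment of InSIDE. O'Connor and Price (2018) used mixed fourth moments in a model with one latent variable. Mo and Zhao (2026) used them for root-$p$ inference when the direct effects on the two traits are independent. Morrison et al. (2020) and Darrous et al. (2021) fitted parametric models with one confounder, while Guo (2023) and Xie et al. (2026) rely on a subset of exactly valid SNPs. In causal discovery, rank conditions on cumulant matrices are used to handle latent confounders (Schkoda et al., 2024; Chen et al., 2025). In a Gaussian location model with contamination, Wang et al. (2026) used positivity constraints to obtain adaptive intervals with a fourth-root rate. None of these works determines the precision available when coverage must hold over an unrestricted number of confounders.

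In this article, we determine that precision for an additive model with independent, sparse, light-tailed components (Assumptions 1–4). We first show that heritable confounding can bias the IVW estimator and leave no signal in the Egger intercept under any exposure-based allele coding. We then prove that, for every even $n\ge4$, the Bernoulli law minimizes the normalized $n$th cumulant among equally sparse laws, up to the sparsity at which that cumulant vanishes (Theorem 1). Below this point, confounders cannot cancel one another.

Our main result, Theorem 2, gives the optimal size of a confidence set below this point and shows that the point is an exact statistical threshold. Theorem 3 shows that the set is contained in one short interval when most of the heritability is unconfounded and the instruments are not too weak. Theorem 4 gives the closed-form test and bias bound. We are not aware of an earlier form of Theorem 1 or of the threshold.

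## 2 Notation and assumptions

Consider $p$ independent SNPs, chosen without reference to the association estimates and oriented by a fixed rule. We measure all effects in units of a typical standard error. Fix $L\ge2$, $\pi\in(0,1/2)$ and $\omega\in(0,1)$. The instrument strength $\kappa\in(0,1]$ may depend on $p$.

**Assumption 1.** The pairs $(\hat\gamma_j,\hat\Gamma_j)$, $1\le j\le p$, are independent copies of $(\hat\gamma,\hat\Gamma)=(\gamma,\Gamma)+W$, where $W\sim N(0,\Sigma)$ is independent of $(\gamma,\Gamma)$. The matrix $\Sigma$ is unknown and has eigenvalues in $[1/L,L]$.

**Assumption 2.** The true effects are finite sums, with an unrestricted number of terms,
$$\gamma=\sum_k\varphi_k,\qquad \Gamma=\sum_k b_k\varphi_k+\alpha^*.$$
The nondegenerate components $\varphi_k$ and the direct effect $\alpha^*$ are mutually independent. The slopes satisfy $|b_k|\le L$, and $Ee^{|\alpha^*|/L}\le L$.

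**Assumption 3.** Each $\varphi_k$ either satisfies $P(\varphi_k\ne0)\le\pi$ or is compound Poisson. Let $J_k$ be its law restricted to $\mathbb R\setminus\{0\}$ in the first case and its Lévy measure in the second. Then
$$\operatorname{Var}(\gamma)\ge\kappa,\qquad \sum_k\int e^{|x|/(L\sqrt\kappa)}\,J_k(dx)\le L.$$

**Assumption 4.** The causal effect $\beta$ satisfies $\sum_{k:\,b_k=\beta}\operatorname{Var}(\varphi_k)\ge\omega\operatorname{Var}(\gamma)$.

Assumption 1 permits sample overlap. In a non-overlapping design with known, comparable standard errors, a common $\Sigma$ can be obtained by adding independent noise.

Assumption 2 extends the causal diagram of Ma et al. (2026) to many confounders and takes its pathways to be independent. A confounder with effects $\delta_X$ and $\delta_Y$ on the two traits has slope $\beta+\delta_Y/\delta_X$. Several components may share a slope, as when a SNP tags several causal sites. The law of $\alpha^*$ is unknown and its mean may be nonzero, so no SNP needs to be valid.

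In Assumption 3, $\Lambda=\sum_kJ_k(\mathbb R)\le L$ is the expected number of nonzero contributions to $\gamma$. If nonzero effects have continuous laws, the single condition $P(\gamma\ne0)\le\pi$ makes every component sparse and gives $\Lambda\le-\log(1-\pi)$.

Let $\mathcal M$ be the class of models satisfying Assumptions 1–4. Let $\mathcal M_K$ contain those with at most $K$ distinct slopes other than $\beta$; we say that they have at most $K$ confounders. For fixed $d\in(0,1]$, let $\mathcal M_K^d\subset\mathcal M_K$ contain those whose distinct slopes differ by at least $d$.

Fix $\epsilon\in(0,1/4]$. A jointly measurable confidence set is *honest* if it contains $\beta$ with probability at least $1-\epsilon$ throughout $\mathcal M$. In the spirit of Cai and Low (2004), we define for $\mathcal N\subset\mathcal M$
$$\ell_p(\mathcal N)=\inf\big\{r:\ \text{some honest set }\mathcal C\text{ has }P(|\mathcal C|\le r)\ge1-\epsilon\text{ throughout }\mathcal N\big\},$$
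where $|\cdot|$ is Lebesgue measure. Positive constants $c$ and $C$ may depend on $K,\pi,\omega,L,\epsilon$ and $d$. They do not depend on $p$, nor on $\kappa$ unless $\kappa$ is fixed.

## 3 Review of the EI and MEI tests

The population Egger slope, Egger intercept and IVW estimand are
$$\beta_{\rm E}=\frac{\operatorname{Cov}(\gamma,\Gamma)}{\operatorname{Var}(\gamma)},\qquad \mu_{\rm E}=E\Gamma-\beta_{\rm E}E\gamma,\qquad \beta_{\rm IVW}=\frac{E(\gamma\Gamma)}{E\gamma^2}.$$
It follows that
$$\beta_{\rm IVW}-\beta=\frac{\mu_{\rm E}\,E\gamma}{E\gamma^2}+(\beta_{\rm E}-\beta).\tag{1}$$
The intercept determines only the first term.

Both the EI estimator and the numerator of the MEI statistic have the form $\sum_ja_j\hat\Gamma_j$, where the $a_j$ depend on the exposure estimates and on independent randomization. This remains true after any recoding based on the exposure data, including all-positive coding. No such recoding recovers the second term of (1) in general.

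**Proposition 1.** *Suppose that $\Sigma$ is diagonal, $E\alpha^*=0$, and there are two compound Poisson components with Lévy measures $hJ$ and $(1-h)J$ and slopes $\beta$ and $b$. Then $\beta_{\rm IVW}-\beta=(1-h)(b-\beta)$. Given the exposure data and the randomization, every statistic $\sum_ja_j\hat\Gamma_j$ as above has the same mean as in the model with the same law of $\gamma$, no pleiotropy and causal effect $\beta_{\rm IVW}$.*

*Proof.* Given the jumps of $\gamma$, each belongs to the first component with probability $h$. Hence $E(\hat\Gamma\mid\gamma,\hat\gamma)=\{h\beta+(1-h)b\}\gamma$, and both claims follow. ∎

This linearity of regression is classical (Kagan et al., 1973). It suggests using quantities that are nonlinear in the outcome estimates.

## 4 Methods

### 4.1 Even cumulants of sparse effects

Write $\operatorname{cum}_n$ for the $n$th cumulant, and $c_{il}$ for the joint cumulant of $i$ copies of $\hat\gamma$ and $l$ copies of $\hat\Gamma$. Cumulants add over independent summands, and those of $W$ vanish beyond order two. Therefore
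$$c_{m-l,\,l}=\sum_k\operatorname{cum}_m(\varphi_k)\,b_k^{\,l},\qquad m\ge3,\quad 0\le l<m.\tag{2}$$
Neither $\Sigma$ nor $\alpha^*$ appears in (2), a fact that goes back to Geary (1942). The right side is a moment of a measure on the slopes. If this measure has negative masses, confounders can hide one another.

Let $g_n(r)$ be the $n$th cumulant of a Bernoulli($r$) variable, and let $r_n$ be its first positive zero.

**Theorem 1.** *Let $n\ge4$ be even. If $E\varphi^n<\infty$ and $0<r=P(\varphi\ne0)\le r_n$, then*
$$\operatorname{cum}_n(\varphi)\ \ge\ \frac{g_n(r)}{r}\,E\varphi^n .$$
*Equality holds for multiples of a Bernoulli variable, and $g_n$ is negative immediately to the right of $r_n$.*

The proof is given in Appendix A. We define $\pi_K=r_{2K+4}$. Then $\pi_0=(3-\sqrt3)/6$, and $\pi_K\sim2^{-2K-3}$ as $K\to\infty$.

| $K$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\pi_K$ | 21.13% | 4.13% | 0.907% | 0.212% |

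### 4.2 Honest confidence sets and the threshold

Let $\hat m_{il}=p^{-1}\sum_j\hat\gamma_j^i\hat\Gamma_j^l$. Call a model in $\mathcal M$ *accepted* if its moments $m_{il}=E(\hat\gamma^i\hat\Gamma^l)$ satisfy
$$|\hat m_{il}-m_{il}|<2^{i+l}\{m_{2i,2l}/(\epsilon p)\}^{1/2}\qquad\text{for all }1\le i+l\le p.\tag{3}$$
Let $\hat{\mathcal C}$ be the closure of the set of causal effects of accepted models. It uses the bounds defining $\mathcal M$, but not $K$. Put
$$\rho_K=(p\kappa^{2K+4})^{-1/(4K+4)}.$$

**Theorem 2.** *Under Assumptions 1–4, $\hat{\mathcal C}$ is honest for every $p$. For each $K\ge0$ the following hold.*

*(a) If $\pi<\pi_K$, $p\ge2K+4$ and $\rho_K\le1$, then*
$$c\rho_K\le\ell_p(\mathcal M_K)\le C\rho_K.$$
*The upper bound is attained by $\hat{\mathcal C}$. The lower bound holds for every $\pi$.*

*(b) If $\pi>\pi_K$, then for every $a>0$ and every sufficiently large $L$,*
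$$\ell_p(\mathcal M_K)\ge c_0\qquad\text{whenever }\kappa\le p^{-a}\text{ and }p\text{ is large}.$$
*Here $c_0>0$ depends only on $K$ and $\omega$.*

*(c) Let $\kappa$ be fixed and $L\ge K+6$. If $\pi<\pi_K$, then $\ell_p(\mathcal M_K^d)\asymp p^{-1/4}$, and $\hat{\mathcal C}$ attains this order. If $\pi>\pi_K$, then $p^{1/4}\ell_p(\mathcal M_K^d)\to\infty$.*

*All lower bounds remain true if $\Sigma$ is known to be the identity.*

The proof is given in Appendices B and C. To see the threshold, take $\kappa=p^{-a}$ with $0<a<1/(2K+4)$. Below $\pi_K$ the optimal measure tends to zero polynomially for every $L$. Above $\pi_K$ it stays bounded away from zero for large $L$. In this sense, sparsity $\pi$ allows $\frac12\log_2(1/\pi)+O(1)$ confounders to be resolved.

The case $K=0$ describes the price of not assuming InSIDE. Even when there is no confounder and $\kappa$ is fixed, an honest set needs size $p^{-1/4}$. This is larger by a factor $p^{1/4}$ than a standard error that takes InSIDE for granted.

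Theorem 2 needs no majority condition, and $\hat{\mathcal C}$ may have a piece near each slope. A majority condition removes the extra pieces.

**Theorem 3.** *Suppose that Assumptions 1–4 hold with $\omega>1/2$.*

*(a) If $\pi<\pi_K$, there is a constant $a_0>0$ such that, for $\kappa\ge p^{-a_0}$ and large $p$, we have $\operatorname{diam}\hat{\mathcal C}\le C\rho_K$ with probability at least $1-\epsilon$ throughout $\mathcal M_K$.*

*(b) For any $\pi<1/2$, fixed $\kappa$, fixed $\delta_0>0$ and large $p$, we have $\operatorname{diam}\hat{\mathcal C}\le\delta_0$ with probability at least $1-\epsilon$ throughout $\mathcal M$.*

The proof is given in Appendix D. By part (b), $\beta$ is identified for any number of confounders. The lower bound in Theorem 2(a) shows that no polynomial rate holds uniformly in that number.

### 4.3 A closed-form test and a bound on the IVW bias

For $K=0$, three cumulants suffice. Define
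$$\beta_4=c_{31}/c_{40},\qquad D=c_{22}-c_{31}^2/c_{40}.$$
Let $x$ and $y$ be the centered versions of $\hat\gamma$ and $\hat\Gamma-\beta_4\hat\gamma$, and put
$$u=x^2y^2-x^2Ey^2-y^2Ex^2-4xy\,E(xy)-2x\,E(xy^2)-2y\,E(x^2y).$$
Compute $\hat\beta_4$, $\hat D$ and $\hat u_1,\dots,\hat u_p$ by replacing the law of $(\hat\gamma,\hat\Gamma)$ with its empirical law. Let $\hat V$ be the sample variance of the $\hat u_j$. The test rejects for large values of
$$Z_D=\sqrt p\,\hat D/\hat V^{1/2}.$$

**Theorem 4.** *Suppose that Assumptions 1–4 hold with $\pi<\pi_0$.*

*(a) We have $D\ge0$, with equality if and only if $\Gamma-\beta\gamma$ is independent of $\gamma$. Moreover,*
$$|\beta_{\rm E}-\beta|\le\frac{\max(1,\omega^{-1}-1)}{\operatorname{Var}(\gamma)}\left\{\frac{\Lambda D}{(1-\pi)(1-6\pi+6\pi^2)}\right\}^{1/2}.\tag{4}$$

*(b) Along any sequence of models with $p\kappa^4\to\infty$, $\sqrt p(\hat D-D)/\hat V^{1/2}\xrightarrow{d}N(0,1)$. Thus the test has its nominal asymptotic level on $\mathcal M_0$. Its power tends to one if $|\beta_{\rm E}-\beta|/\rho_0\to\infty$.*

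*(c) Let $\rho_0\le1$ and $\eta>0$. There is a model with $|\beta_{\rm E}-\beta|=|\beta_{\rm IVW}-\beta|\ge c_\eta\rho_0$ at which the power of every test exceeds its size on $\mathcal M_0$ by at most $\eta$.*

The proof is given in Appendix E. By (1) and (4), the Egger intercept and $D$ together bound the whole IVW bias, and (b) supplies an upper confidence limit for $D$. Directional pleiotropy and sample overlap do not change $D$. The statistic involves no instrument selection, so there is no winner's curse. In the setting of Proposition 1, $D=h(1-h)(b-\beta)^2\int x^4dJ$, which is positive whenever there is bias.

## 5 Discussion

Under Assumptions 1–4, sparsity turns a failure to detect confounding into a bound on its consequences. The bound has order $(p\kappa^4)^{-1/4}$ and is available when each component that is not compound Poisson affects fewer than 21.13% of the SNPs. Each further confounder requires two more orders of cumulants and, asymptotically, four times greater sparsity.

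The results have several limitations. First, independence and additivity are used throughout. We do not cover linkage disequilibrium between the analyzed SNPs, variance heterogeneity shared by the two traits, or mixtures of mutually exclusive SNP classes, such as the alternatives simulated by Ma et al. (2026). Second, $\hat{\mathcal C}$ is a theoretical construction with unoptimized constants. Only the procedure in Section 4.3 is explicit, and we report no simulations or data analyses. Finally, we do not treat the boundary $\pi=\pi_K$, and we do not determine the speed of divergence in Theorem 2(c).

## Appendix A. Proof of Theorem 1

Let $S(n,l)$ be the number of partitions of $\{1,\dots,n\}$ into $l$ blocks, so that $l!\,S(n,l)\le l^n$. Put $\bar r_n=\frac83\,2^{-n}$. For $n\ge6$ we have $(5/3)^{n-1}\bar r_n^2<0.025$. Hence
$$(l+2)^sr^{l+1}\le0.025\,l^sr^{l-1}\qquad(l\ge3,\ s\le n-1,\ r\le\bar r_n).\tag{A.1}$$

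**Lemma A.1.** *For $n\ge3$, $g_n$ is positive on $(0,r_n)$ and changes sign at $r_n$, and $r_{n+1}<r_n$. For even $n\ge6$, $r_n<\bar r_n$. Along even $n$, $2^{n-1}r_n\to1$.*

*Proof.* Bernoulli cumulants satisfy $g_2=r(1-r)$ and $g_{n+1}=r(1-r)g_n'$. By induction and Rolle's theorem, $g_n$ has degree $n$, has $n$ simple zeros in $[0,1]$ including both endpoints, and satisfies $g_n'(0)=1$. The first assertions follow.

We have $g_6=s(1-30s+120s^2)$ with $s=r(1-r)$, and this is negative at $\bar r_6=1/24$. In general,
$$g_n(r)/r=1-(2^{n-1}-1)r+\sum_{l\ge3}(-1)^{l-1}(l-1)!\,S(n,l)\,r^{l-1}.$$
For $n\ge8$ and $r\le\bar r_n$, (A.1) bounds the positive terms of the sum by $\frac{64}{27}(3/4)^n/0.975<1/4$. Thus $g_n(\bar r_n)/\bar r_n<-\frac13+\frac1{96}+\frac14<0$. The whole sum is $O\{(3/4)^n\}$ on this range, which gives the limit. ∎

*Proof of Theorem 1.* Let $\xi$ have the law of $\varphi$ given $\varphi\ne0$, scaled so that $E\xi^n=1$. Then $m_a=E\xi^a\in[-1,1]$ for $0\le a\le n$. For a partition $\mathcal P$ of $\{1,\dots,n\}$ define
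$$d(\mathcal P)=1-\prod_{A\in\mathcal P}m_{|A|}\ge0,\qquad T_l=\sum_{|\mathcal P|=l}d(\mathcal P),\qquad d_a=1-m_am_{n-a}.$$
The moment–cumulant formula gives
$$\operatorname{cum}_n(\varphi)=g_n(r)+\sum_{l\ge2}(-1)^l(l-1)!\,r^lT_l.$$
Since $E\varphi^n=r$, it suffices to show that
$$T_2-\sum_{l=3,5,\dots}(l-1)!\,r^{l-2}T_l\ge0.\tag{A.2}$$

For $n=4$ we have $r<1/4$, and the left side of (A.2) is at least
$$\begin{aligned}T_2-T_3/2&=4(1-m_1m_3)+3(1-m_2^2)-3(1-m_1^2m_2)\\&=4\operatorname{Var}(\xi^2)-4m_1\operatorname{Cov}(\xi,\xi^2)+m_2\operatorname{Var}(\xi)\ \ge\ \operatorname{Var}(2\xi^2-m_1\xi).\end{aligned}$$
Now let $n\ge6$, and let $\xi_1,\xi_2,\xi_3$ be independent copies of $\xi$.

**Step 1: three blocks.** We claim that if $a+b+c=n$, with $a\ge0$ even and $b,c\ge1$, then
$$1-m_am_bm_c\le d_b+d_c.\tag{A.3}$$
The right side minus the left side is $E\{\xi_1^a(\xi_1^b-\xi_2^b)(\xi_1^c-\xi_3^c)\}$. We argue as for Schur's inequality. The exponents $b$ and $c$ have the same parity. If they are even, replace $\xi$ by $|\xi|$. In either case the $b$th and $c$th powers are increasing on the range of $\xi$.

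Order the three values as $x\ge y\ge z$. Put $U_1=x^b-y^b$ and $U_2=y^b-z^b$, and define $V_1,V_2$ in the same way with exponent $c$. The sum of the integrand over the six permutations is
$$2x^aU_1V_1+2z^aU_2V_2+(x^a-y^a+z^a)(U_1V_2+U_2V_1).$$
This is nonnegative because $y^a\le\max(x^a,z^a)$, which proves (A.3). Every three-block partition has an even block, so it satisfies $d(\mathcal P)\le\sum_{A\in\mathcal P}d_{|A|}$.

**Step 2: more blocks.** We claim that $d(\mathcal P)\le2\sum_{A\in\mathcal P}d_{|A|}$ for every partition. Pair the odd blocks and use $1-\prod z_i\le\sum(1-z_i)$ for $z_i\in[-1,1]$. An even block of size $a$ contributes $1-m_a\le d_a$. A pair of odd blocks contributes $1-m_bm_c$. If $m_bm_c\ge0$, this is at most $d_b+d_c$ by (A.3). Otherwise it is at most 2, while (A.3) gives $d_b+d_c\ge1$.

**Step 3: $d_1\le2d_3$.** We have $2d_a=EF_a(\xi_1,\xi_2)$, where $F_a(x,y)=(x^a-y^a)(x^{n-a}-y^{n-a})$. If $xy\ge0$, then
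$$F_3-F_1=xy(x^2-y^2)(x^{n-4}-y^{n-4})\ge0.$$
If $xy<0$, then $F_1\le2(x^n+y^n)\le2F_3$.

**Step 4: counting.** A set of size $a$ is a block of $S(n-a,l-1)$ partitions with $l$ blocks. Define
$$f_s=r(2^s-2)+2\sum_{l=4,6,\dots}l!\,S(s,l)\,r^{l-1},\qquad w_a=1-f_a-f_{n-a}.$$
By Steps 1 and 2, the left side of (A.2) is at least $\sum w_ad_a$. This sum runs over the two-block partitions, and $a\le n/2$ is the size of the smaller block.

For $n=6$, the numbers $f_1,\dots,f_5$ are $0$, $2r$, $6r$, $14r+48r^3$ and $30r+480r^3$, with $r<1/24$. For $n\ge8$, we have $f_1=0$, and (A.1) gives $f_{n-a}\le\frac83\,2^{-a}+0.16\cdot4^{-a}$ for $1\le a<n$. In both cases,
$$w_1\ge-0.38,\qquad w_2\ge0,\qquad w_a\ge0.49\quad(3\le a\le n/2).$$
There are $n$ partitions with $a=1$ and at least $5n/3$ with $a=3$. By Step 3, the sum is at least $(0.49\cdot\frac53-0.76)\,nd_3\ge0$. This proves (A.2). The remaining assertions follow from the definition of $g_n$ and Lemma A.1. ∎

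## Appendix B. Upper bounds in Theorem 2

The inequalities (3) are strict and finite in number. Hence $\operatorname{dist}(b,\hat{\mathcal C})$ is upper semicontinuous in $b$ and the data, and $\hat{\mathcal C}$ is jointly measurable. Let $\mathcal E$ be the event that the true model is accepted. Chebyshev's inequality gives $P(\mathcal E^c)\le\epsilon\sum_{i+l\ge1}4^{-i-l}<\epsilon$, so $\hat{\mathcal C}$ is honest.

Assumption 3 gives $E\exp(\sum_k|\varphi_k|/L)\le e^L$. Thus the moments of each order are bounded uniformly over $\mathcal M$ and $\kappa$. Mark the quantities of an accepted model with a prime. Cumulants are polynomials in moments, so on $\mathcal E$,
$$|c'_{il}-c_{il}|\le C_{i+l}\,p^{-1/2}\qquad(i+l\le p).\tag{B.1}$$

Let $n=2K+4$ and $\pi<\pi_K$. Put $\theta=\inf_{0<r\le\pi}g_n(r)/r\in(0,1]$. Every component satisfies
$$\operatorname{cum}_n(\varphi_k)\ge\theta\int x^ndJ_k,\qquad \operatorname{Var}(\varphi_k)\le\int x^2dJ_k.\tag{B.2}$$
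For sparse components the first inequality is Theorem 1. For compound Poisson components, the cumulants are the moments of $J_k$.

Suppose that the true model lies in $\mathcal M_K$. Let $Q$ be a monic polynomial of degree $K+1$ whose set of zeros is the set of true slopes. We integrate $Q^2$, as in the theory of moment matrices (Lindsay, 1989). By (2) and (B.1), every accepted model satisfies, on $\mathcal E$,
$$\sum_k\operatorname{cum}_n(\varphi'_k)\,Q(b'_k)^2\le Cp^{-1/2},\tag{B.3}$$
because the corresponding sum for the true model is zero.

All terms in (B.3) are nonnegative. By (B.2), Hölder's inequality and Assumption 4, those with $b'_k=\beta'$ sum to at least $\theta(\omega\kappa)^{K+2}L^{-K-1}Q(\beta')^2$. Hence
$$|Q(\beta')|\le C\rho_K^{K+1}.$$
Every point of $\hat{\mathcal C}$ therefore lies within $C\rho_K$ of a true slope. This proves the upper bound in (a).

For (c), apply the same argument with the actual number $K'\le K$ of confounders, which is allowed because $\pi_K\le\pi_{K'}$. The zeros of $Q$ are now $d$-separated. Thus $|Q(\beta')|$ is at least $(d/2)^{K'}$ times the distance from $\beta'$ to the nearest zero, and that distance is at most $Cp^{-1/4}$. ∎

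## Appendix C. Lower bounds in Theorem 2

Throughout this appendix, $\Sigma$ is the identity, $s=\sqrt\kappa$, and $\phi$ is the standard bivariate normal density. Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The total variation distance between samples of size $p$ is at most $\sqrt p\,d_H$.

We use two standard facts about Gaussian mixtures (see Wu and Yang, 2020). If $V$ is centered, Jensen's inequality shows that $V+W$ has density $f\ge e^{-E|V|^2/2}\phi$. If $A=\phi\sum F_{il}\,\mathrm{He}_i\otimes\mathrm{He}_l$, where the $\mathrm{He}_i$ are the Hermite polynomials, it follows that
$$\int A^2/f\le e^{E|V|^2/2}\sum_{i,l} i!\,l!\,F_{il}^2.\tag{C.1}$$

### C.1 Two lemmas

The first lemma is the argument of Pratt (1961).

**Lemma C.1.** *Let $P_*\in\mathcal N$. Suppose that for each $b$ in an interval $I$ there is a model in $\mathcal M$ with causal effect $b$ whose sample law is within $1/4$ of that of $P_*$ in total variation. Then $\ell_p(\mathcal N)\ge|I|/4$.*

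*Proof.* For honest $\mathcal C$, Fubini's theorem gives $E_*|\mathcal C\cap I|\ge(3/4-\epsilon)|I|$. If $P_*(|\mathcal C|\le r)\ge1-\epsilon$, the left side is at most $r+\epsilon|I|$. ∎

**Lemma C.2.** *Given $K$ and $\omega$, there are an integer $M$, an interval $I$ of positive length, and probability measures $H_*$ and $H_b$, $b\in I$, on $[-1,1]$ with the following properties.*

1. *All are atomic, with masses that are multiples of $1/M$, and $H_*$ has $K+1$ atoms.*
2. *$H_*(\{0\})\ge\omega$ and $H_b(\{b\})\ge\omega$.*
3. *$H_b$ and $H_*$ have the same moments up to order $2K+1$, and the moment of $H_b$ of order $2K+2$ does not depend on $b$.*

*Proof.* Take $H_*$ with $K+1$ atoms in $(-1,1)$, rational masses, and mass greater than $\omega$ at 0. Let $U$ be uniform on $2K+2$ distinct points of $(-1,1)$.

The map from $K+1$ masses and locations to the moments of orders $0,\dots,2K+1$ has a nonsingular Jacobian at $H_*$, of confluent Vandermonde type. So for a small rational $\eta>0$ there is a $(K+1)$-atomic measure $H'$ near $H_*$ such that $H'+\eta U$ and $H_*$ share these moments.

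The map from the locations of the atoms of $U$ to the moments of orders $1,\dots,2K+2$ also has a nonsingular Jacobian, of Vandermonde type. Any small change of $H'$ that preserves its mass can therefore be offset, in these moments, by moving the atoms of $U$. Replace the masses of $H'$ by nearby rationals with the same sum, and let the atom that came from 0 range over a short interval $I$. ∎

Fix $b_0\in I$ for the next two subsections.

### C.2 The lower bound in part (a)

Let $0<\delta\le1$. Given $H$, assign to each atom $z$ a compound Poisson component with intensity $H(\{z\})$, equiprobable jumps $\pm s$ and slope $\delta z$. Let $Y_H$ be the resulting sum $\sum_kb_k\varphi_k$.

The model $P_*$ uses $H_*$ and takes $\alpha^*$ to be an independent copy of $Y_{H_{b_0}}$. The model $P_b$ uses $H_b$ and takes $\alpha^*$ to be an independent copy of $Y_{H_*}$. Then $P_*\in\mathcal M_K$ has causal effect 0, and $P_b\in\mathcal M$ has causal effect $\delta b$.

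In both models, $(\gamma,\Gamma)$ is a sum of a Poisson(2) number of independent jumps, some of which may be zero. The jump laws $G_*$ and $G_b$ are symmetric and supported in $[-s,s]\times[-\delta s,\delta s]$. By symmetry and Lemma C.2, their moments of order $(i,l)$ agree unless $l\ge2K+2$ and $i+l\ge2K+4$. Thus each moment difference is at most $s^{2K+4}\delta^{2K+2}$ in absolute value.

Apply (C.1) with $F_{il}$ equal to the moment difference divided by $i!\,l!$. This gives
$$d_H^2(G_**\phi,\ G_b*\phi)\le e^3\kappa^{2K+4}\delta^{4K+4}.$$
By the triangle and data-processing inequalities, using $m$ jumps multiplies the bound on $d_H$ by at most $m$. Since $d_H^2$ is jointly convex and a Poisson(2) variable has second moment 6,
$$d_H^2(P_*,P_b)\le6e^3\kappa^{2K+4}\delta^{4K+4}.\tag{C.2}$$
Take $\delta$ to be a small multiple of $\rho_K$ and apply Lemma C.1 to $\delta I$. Because $\mathcal M_0\subset\mathcal M_K^d$, the case $K=0$ also gives the lower bound $cp^{-1/4}$ in part (c). ∎

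### C.3 Part (b)

**Lemma C.3.** *Let $\pi>\pi_K$ and $N\ge2K+4$. There is a variable $\zeta$ with variance one and $\operatorname{cum}_m(\zeta)=0$ for $2K+3\le m\le N$. It is a finite linear combination of independent Poisson variables and Bernoulli variables with success probabilities at most $\pi$.*

*Proof.* Index vectors by $m=2K+3,\dots,N$. We claim that the convex cone generated by $(x^mg_m(r))_m$, for $x\in\mathbb R$ and $0<r\le\pi$, is the whole space. Otherwise some $a\ne0$ satisfies $\sum_ma_mx^mg_m(r)\ge0$ for all such $x$ and $r$.

Let $m$ be the least index with $a_m\ne0$. Letting $x\to0$ from either side gives $(\pm1)^ma_mg_m(r)\ge0$ for all $r\le\pi$. For odd $m$ this forces $g_m\equiv0$, which is false. For even $m$ it contradicts the sign change at $r_m\le\pi_K<\pi$. The claim follows.

Thus $\sum_{i=1}^N(i^m)_m$ plus a finite nonnegative combination of the generators is zero. The vectors $(i^m)_m$ span the space. We may therefore make the coefficients of the generators rational while keeping those of the $(i^m)_m$ positive. Clear denominators. Read the integer coefficients as numbers of copies of $x\cdot\mathrm{Bernoulli}(r)$, and the others as intensities of variables $i\cdot\mathrm{Poisson}$. Finally, rescale the sum. ∎

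Choose $N\ge2K+4$ with $a(N+1)>2$. Given $H$, assign to each atom $z$ a total of $MH(\{z\})$ independent copies of $s\zeta/\sqrt M$, with slope $z$. Define $P_*$ and $P_b$, including $\alpha^*$, as in Section C.2. Their components are the individual Poisson and Bernoulli terms. For all large $L$, independently of $\kappa$, we have $P_*\in\mathcal M_K$ and $P_b\in\mathcal M$, with causal effects 0 and $b$.

The joint cumulants of $(\gamma,\Gamma)$ agree in the two models up to order $2K+2$ by Lemma C.2. They vanish at orders $2K+3,\dots,N$ by Lemma C.3. Hence the moments agree up to order $N$. Taylor expansion of $\phi$ in $L^1$ bounds the total variation distance for one SNP by $C_Ns^{N+1}$, uniformly in $b$. Since $ps^{N+1}\to0$, Lemma C.1 gives $\ell_p(\mathcal M_K)\ge|I|/4$ for large $p$. ∎

### C.4 Divergence in part (c)

Fix $\eta>0$. We construct a path of models that starts in $\mathcal M_K^d$, moves the causal effect by a fixed multiple of $\delta$, and moves the law by at most $3\eta\delta^2$ in $d_H$.

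**Step 1: a norm.** Write $z=(u,v)$. Let $V$ be a random vector with all exponential moments, and let $O=V+W$. Say that an analytic function $\sigma$ has *score* $S$ if $S(O)\in L^2$ and
$$E\{S(O)e^{z\cdot O}\}=\sigma(z)\,Ee^{z\cdot O}\qquad\text{near }z=0.$$
The score is unique and linear in $\sigma$. Put $\|\sigma\|_V=\|S(O)\|_2$.

Adding an independent summand to $V$ replaces the score by a conditional expectation, so it cannot increase the norm. If $\sigma(z)Ee^{z\cdot(V-EV)}=\sum F_{il}u^iv^l$, then (C.1) gives
$$\|\sigma\|_V^2\le e^{E|V-EV|^2/2}\sum_{i,l}i!\,l!\,F_{il}^2,\tag{C.3}$$
and the score exists whenever the sum is finite.

**Step 2: paths.** Let $(\gamma,\Gamma)=V(\delta)=V_0+\delta V_1+\delta^2V_2$, where the $V_i$ have all exponential moments. Suppose that
$$\log Ee^{z\cdot V(\delta)}=\log Ee^{z\cdot V_0}+\delta^2\sigma(z)+O(\delta^3).$$
We call $\sigma$ the *symbol* of the path. Symbols add over independent summands.

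Taylor expansion of the density $f_\delta=E\phi(\cdot-V(\delta))$ gives $f_\delta=f_0+A+R$, where $A=f_0\sum_{i=1}^4\delta^iS_i$ and $\|R\|_1=O(\delta^5)$. Each $S_i$ is a conditional expectation of a polynomial in $(V_1,V_2,W)$, so it lies in $L^2(f_0)$. Comparing Laplace transforms shows that $S_1=0$ and that $S_2$ is the score of $\sigma$. Also,
$$(\sqrt{f_\delta}-\sqrt{f_0})^2\le\min\{|A+R|,\ (A+R)^2/f_0\}\le4A^2/f_0+2|R|.$$
Therefore
$$d_H^2(f_\delta,f_0)\le4\delta^4\|\sigma\|_{V_0}^2+O(\delta^5).\tag{C.4}$$

**Step 3: the initial path.** Fix $h\in(\omega,1)$. Take two Poisson components with jumps $s$, intensities $h$ and $1-h$, and slopes $(1-h)\delta$ and $-h\delta$. The causal effect is $(1-h)\delta$, and the symbol is $\frac12h(1-h)s^2v^2e^{su}$.

By (C.3) with $V=0$, this symbol is a polynomial $\Pi$ plus a remainder of norm at most $\eta/2$. The polynomial is a combination of monomials $v^2u^{m-2}$. We cancel it one degree at a time, from the top.

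**Step 4: small components.** Let $B$ be Bernoulli($r$), with cumulant generating function $\psi$. Put $y=u+tv$, where $t\in\{0,\dots,K\}$. We use three kinds of independent summand.

| Summand | Symbol | Term of degree $m$ |
|---|---|---|
| Two independent copies of $xB$, slopes $\pm\delta\sqrt w$, $w\ge0$ | $wx^2v^2\psi''(xu)$ | $wx^mg_m(r)\,v^2u^{m-2}/(m-2)!$ |
| $xB$, slope $t+\delta^2w$, $w\in\mathbb R$ | $wxv\,\psi'(xy)$ | $wx^mg_m(r)\,vy^{m-1}/(m-1)!$ |
| $x(1+\delta^2w)B$, slope $t$, $w\in\mathbb R$ | $wxy\,\psi'(xy)$ | $wx^mg_m(r)\,y^m/(m-1)!$ |

The third kind may instead be added to $\alpha^*$, which gives $y=v$.

Each symbol has the form $wG(xz)$. Write the centered moment generating function of the summand at $\delta=0$ as $\Phi(xz)$, and let $G_{\le m}$ be the Taylor polynomial of $G$ of degree $m$. Since $\psi'(y)e^{\psi(y)}=re^y$ and $\psi''(u)e^{2\psi(u)}=r(1-r)e^u$, the function $(G-G_{\le m})\Phi$ is a finite sum of polynomials times exponentials of linear forms. Its coefficients vanish for $i+l\le m$ and are at most $C^{i+l+1}/(i!\,l!)$ in absolute value otherwise.

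Fix $r$ and $wx^m$, and let $x\to0$. By (C.3), the part of the symbol above degree $m$ has norm $O(|x|)$. Thus a summand can supply a prescribed term of degree $m$. The cost is a polynomial of lower degree and a remainder of arbitrarily small norm.

**Step 5: cancellation.** For each degree $m\ge2K+3$, in decreasing order, use one summand of the first kind. Both signs of $x^mg_m(r)$ are available with $r\le\min(\pi,2^{2-m})$. For odd $m$, change the sign of $x$. For even $m$, take $r$ on either side of $r_m$, which is less than $\min(\pi,2^{2-m})$ by Lemma A.1 and the hypothesis $\pi>\pi_K$. After each step, $\Pi$ has lower degree and is still a combination of monomials $v^2u^i$.

For $1\le m\le2K+2$, the forms $v^m$, $(u+tv)^m$ and $v(u+tv)^{m-1}$, $0\le t\le K$, span all binary forms of degree $m$. Indeed, a linear functional that annihilates them maps $(u+tv)^m$ to a polynomial in $t$ of degree at most $2K+1$ with $K+1$ double zeros. That polynomial is zero, and hence so is the functional.

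Summands of the last two kinds therefore remove the remaining degrees. We give them success probabilities so small that $g_m(r)>0$, $r\le\pi$, and their sum is at most one. No constant terms occur. Choosing each $x$ small enough in turn, we end with $\Pi=0$ and $\|\sigma\|_{V_0}\le\eta$.

**Step 6: conclusion.** We may also require that $\sum|x|\le s/2$ and that the added variance be less than $(h/\omega-1)\kappa/2$. We have $\Lambda\le1+2\sum_{m\ge3}2^{2-m}+1=4$. For small $\delta$, all jumps are at most $s$, all slopes lie in $[-1,K+1]$, $|\alpha^*|\le1$, and Assumption 4 holds. Since $L\ge K+6$, the path lies in $\mathcal M$ for small $\delta$. At $\delta=0$ its slopes lie in $\{0,\dots,K\}$, so it starts in $\mathcal M_K^d$.

By (C.4), $d_H\le3\eta\delta^2$ for small $\delta$. Lemma C.1, applied with $0\le\delta\le(12\eta\sqrt p)^{-1/2}$, gives
$$\liminf_{p\to\infty}p^{1/4}\ell_p(\mathcal M_K^d)\ge\frac{1-h}{4\sqrt{12\eta}}.$$
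Since $\eta$ is arbitrary, the proof of Theorem 2 is complete. ∎

## Appendix D. Proof of Theorem 3

In this appendix, divide every $\varphi_k$ by $\sqrt\kappa$ and rescale $J_k$ accordingly.

**Step 1: signed Lévy measures.** For a compound Poisson component, let $q_k=J_k$. For a sparse component with $r=P(\varphi_k\ne0)$, let
$$q_k=\sum_{l\ge1}\frac{(-1)^{l-1}}{l\,(1-r)^l}\,J_k^{*l}.$$
Away from the origin, this is the quasi-Lévy measure of Lindner et al. (2018).

As $\pi<1/2$, we can choose $\tau\in(0,1)$ with $\pi^{1-\tau}L^\tau<1-\pi$. Put $\lambda=\tau/L$. Hölder's inequality gives $\int e^{\lambda|x|}dJ_k\le\pi^{1-\tau}L^\tau$, so the series converges geometrically with weight $e^{\lambda|x|}$. Expanding the logarithm of the moment generating function gives $\operatorname{cum}_m(\varphi_k)=\int x^mdq_k$. Bounding the series term by term gives, for even $n$,
$$\sum_k\int e^{\lambda|x|}d|q_k|\le C,\qquad \int x^nd|q_k|\le C_n\int x^ndJ_k.\tag{D.1}$$

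Let $q$ be the signed measure in the $(x,t)$-plane that places $q_k$ on the line $t=b_k$. Work on $\mathcal E$, and let $q'$ belong to an accepted model. By (2) and (B.1),
$$\Big|\int x^mt^l\,d(q'-q)\Big|\le C_m\Delta_m,\qquad \Delta_m=(p\kappa^m)^{-1/2},\qquad 3\le m\le p,\ \ l<m.\tag{D.2}$$

**Step 2: approximating $x^2$.** For any $n\ge1$ and $\eta>0$, there is a polynomial $w$ divisible by $x^n$ with $|x^2-w(x)|\le\eta e^{\lambda|x|}$ on $\mathbb R$.

To see this, let a finite signed measure $\mu$ annihilate $x^me^{-\lambda|x|}$ for all $m\ge n$. The Fourier transform of $x^ne^{-\lambda|x|}\mu(dx)$ is analytic in a strip, and all its derivatives vanish at zero. So $\mu$ is concentrated at the origin and annihilates $x^2e^{-\lambda|x|}$. The claim follows from the Hahn–Banach theorem in $C_0(\mathbb R)$.

**Step 3: separation.** Let $\delta=|\beta'-\beta|\in(0,2L]$. Fix a smooth function $\chi_0:\mathbb R\to[-1,1]$ with bounded derivatives, $\chi_0(0)=-1$ and $\chi_0(1)=1$. Put $\chi(t)=\chi_0\{(t-\beta)/(\beta'-\beta)\}$. Assumptions 3 and 4 give
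$$\int x^2\chi(t)\,d(q'-q)\ge2(2\omega-1).\tag{D.3}$$

**Step 4: part (a).** Let $n=2K+4$. By (D.1) and Step 2, there is a polynomial $w$ divisible by $x^n$, depending only on the constants, such that $\int w\chi\,d(q'-q)\ge2\omega-1$. Let $N$ be its degree.

Take $Q$ as in Appendix B. Following the interpolation method of Wu and Yang (2020), let $R$ be the Hermite interpolant of $\chi$ at the $2K+2$ zeros $z_i$ of $Q^2$, counted with multiplicity. Divided differences of $\chi$ of order $i$ are at most $C\delta^{-i}$. Thus $R$ has degree at most $2K+1$ and coefficients bounded by $C\delta^{-2K-1}$.

We have $\chi(t)-R(t)=\chi[z_1,\dots,z_{2K+2},t]\,Q(t)^2$. Let $z$ be the zero farthest from $t$, so that $|t-z|\ge|Q(t)|^{1/(K+1)}$. The product of this divided difference and $t-z$ is a difference of two divided differences of order $2K+1$. Hence
$$|\chi(t)-R(t)|\le C\delta^{-2K-1}|Q(t)|^{2\vartheta},\qquad \vartheta=\frac{2K+1}{2K+2}.$$

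By (D.1), (B.2) and (B.3), $\int x^nQ^2\,d|q'|\le C\Delta_n$. Also $\chi=R$ on the support of $q$. Using (D.2), and Hölder's inequality for the measure $x^nd|q'|$, we obtain
$$2\omega-1\le\Big|\int wR\,d(q'-q)\Big|+\int|w|\,|\chi-R|\,d|q'|\le C\delta^{-2K-1}(\Delta_N+\Delta_n^\vartheta).$$
With $a_0=(1-\vartheta)/N$ we have $\Delta_N\le p^{-\vartheta/2}\le\Delta_n^\vartheta$. Therefore $\delta\le C\Delta_n^{1/(2K+2)}=C\rho_K$.

**Step 5: part (b).** Suppose that $\delta\ge\delta_0/2$. The functions $\chi$ are then uniformly Lipschitz on $[-L,L]$. Their Bernstein polynomials $R$ of some fixed degree $m$ approximate them uniformly within $\eta$, satisfy $|R|\le1$ there, and have bounded coefficients. Take $w$ divisible by $x^{m+3}$ as in Step 2.

For small $\eta$, (D.1) and (D.3) give $\int wR\,d(q'-q)\ge2\omega-1$. For fixed $\kappa$ and large $p$ this contradicts (D.2). ∎

## Appendix E. Proof of Theorem 4

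**Part (a).** For $n=4$, (B.2) holds with $\theta=(1-\pi)(1-6\pi+6\pi^2)$. Hence every $\operatorname{cum}_4(\varphi_k)$ is positive. By (2), $\beta_4$ is a weighted mean of the slopes, and
$$D=\sum_k\operatorname{cum}_4(\varphi_k)(b_k-\beta_4)^2.$$
Thus $D=0$ exactly when all slopes equal $\beta$, and then $\Gamma-\beta\gamma=\alpha^*$ is independent of $\gamma$. Conversely, independence forces the joint cumulant $\sum_k\operatorname{cum}_4(\varphi_k)(b_k-\beta)^2$ to vanish.

Let $h_k=\operatorname{Var}(\varphi_k)/\operatorname{Var}(\gamma)$, so that $\beta_{\rm E}=\sum_kh_kb_k$. By (B.2) and the Cauchy–Schwarz inequality,
$$\sum_kh_k|b_k-\beta_4|\le\frac{\sum_k\{J_k(\mathbb R)\int x^4dJ_k\}^{1/2}|b_k-\beta_4|}{\operatorname{Var}(\gamma)}\le\frac{(\Lambda D/\theta)^{1/2}}{\operatorname{Var}(\gamma)}.$$
Let $h\ge\omega$ be the total share of the components with slope $\beta$. Then
$$\beta_{\rm E}-\beta=\sum_{k:\,b_k\ne\beta}h_k(b_k-\beta_4)+(1-h)(\beta_4-\beta).$$
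Its absolute value is at most $\max\{1,(1-h)/h\}\sum_kh_k|b_k-\beta_4|$, which gives (4).

**Part (b).** We have $c_{40}\ge\theta\kappa^2/L$ and $|\beta_4|\le L$, and all moments are uniformly bounded. Hence $\hat c_{40}/c_{40}\xrightarrow{p}1$. By definition, $\operatorname{cum}(x,x,x,y)=0$ and $\operatorname{cum}(x,x,y,y)=D$. Denote their empirical versions by $\hat A$ and $\hat B$. Then $\hat A=O_P(p^{-1/2})$, and multilinearity gives
$$\hat\beta_4-\beta_4=\hat A/\hat c_{40}=o_P(1),\qquad \hat D=\hat B-\hat A^2/\hat c_{40}=\hat B+o_P(p^{-1/2}).$$
The statistic $\hat B$ is a polynomial in sample moments. Expanding it yields
$$\hat B-D=p^{-1}\sum_j(u_j-Eu)+O_P(p^{-1}).$$

Given $(\gamma,\Gamma)$, $u$ is a quartic polynomial in $W$ with leading form $W_1^2(W_2-\beta_4W_1)^2$. Its projection on the Hermite polynomials of degree four is nonzero and depends only on $(\Sigma,\beta_4)$. These range over a compact set, so $\operatorname{Var}(u)\ge c$. Lyapunov's theorem therefore applies.

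The estimator $\hat V$ is a polynomial in $\hat\beta_4$ and sample moments, so $\hat V-\operatorname{Var}(u)\xrightarrow{p}0$. The normal limit follows. By (4), $\sqrt p\,D\ge c(\beta_{\rm E}-\beta)^2/\rho_0^2$, which gives the statement on power.

**Part (c).** Use Section C.2 with $K=0$ and a fixed $b\in I\setminus\{0\}$. Under $P_b$ the effects have mean zero and $H_b$ has mean zero. Hence $\beta_{\rm IVW}=\beta_{\rm E}=0$, whereas $\beta=\delta b$. By (C.2), taking $\delta$ to be a small multiple of $\rho_0$ puts the sample law within $\eta$ of that of $P_*\in\mathcal M_0$ in total variation. ∎
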